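# Limits on Exact Models for Level Packing in a Strip of Fixed Width

Claude

*Autonomous unpublished manuscript*

## Abstract

The model of Lodi, Martello and Vigo for two-dimensional level strip packing has $\Theta(n^2)$ binary variables, and its constraints depend only on the strip width and on the item widths, taken in order of height. We show how far any model with this property can be improved when the strip width $W$ is a constant. Suppose that there are $k\ge 21$ distinct item widths and that $W\ge128k^2$. In the worst case, an exact LP relaxation needs $\Omega(n^{k-20})$ inequalities, while $O(n^{k+1})$ suffice. For $1<s<k-20$, a model with $n^s$ inequalities needs $\Omega(n^{1-s/(k-20)})$ binary variables, while $O(n^{1-(s-1)/k}\log n)$ suffice. In terms of $W$ alone, exact LP relaxations have worst-case size $n^{\Theta(W)}$. These bounds are unconditional. The same constructions rule out $O(n^{k-20})$ time under the Strong Exponential Time Hypothesis, and show that the problem with binary-encoded demands is NP-hard for every fixed $W\ge272$.

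## 1 Introduction

An instance of a level packing problem consists of $n$ rectangular *items* of widths $w_j$ and heights $h_j$. The items are to be grouped, without rotation, into *levels* of total width at most $W$. A level is as high as its tallest item. There are two standard versions:

- in the *level strip packing problem* (2LSP), the total height of the levels is minimized;
- in the *level bin packing problem* (2LBP), the levels are stacked into as few bins of height $H$ as possible.

Such patterns go back to Gilmore and Gomory [8], and are also known as two-stage cutting with trimming. Problem 2LSP is equivalent to makespan minimization on a batch machine (Uzsoy [20]) and to train delivery (see Rothvoss [17]).

Lodi, Martello and Vigo [14] gave models for both problems with $O(n)$ constraints and $\Theta(n^2)$ binary variables. They showed that the LP relaxations are dominated by combinatorial bounds whose absolute worst-case ratios are $1/2$ and $1/4$. Later work includes column generation (Bettinelli, Ceselli and Righini [1]), arc-flow models whose size grows with $W$ (Macedo, Alves and Valério de Carvalho [15]) and asymptotic approximation schemes [3, 17].

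It is natural to ask how much a model must grow to shed most of its binary variables, or to have an exact LP relaxation. For a fixed strip width one might expect the price to be low. If trimming is forbidden, each height gives a separate one-dimensional problem, which is an integer program of constant size. It is solvable in polynomial time even with binary-encoded demands (Lenstra [13]), and a fixed number of item widths is enough for this conclusion (Goemans and Rothvoss [9]).

Lower bounds on linear formulations originate with Yannakakis [22] and Fiorini et al. [6]. They are known for scheduling (Tiwary, Verdugo and Wiese [19]) and for knapsack polytopes with exponentially large coefficients [23]. Cevallos, Weltge and Zenklusen [4] and Schade, Sinha and Weltge [18] bounded the number of integer variables needed for matching, stable set and knapsack. The closest hardness result is due to Koutecký and Zink [12]: cutting stock with many bin types is NP-hard with eight item types, whose sizes are large numbers. We know of no earlier result of these kinds for 2LSP with constant $W$.

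In this paper we show that, with trimming, the obvious dynamic program is close to the best possible. Section 2 defines the class of models and gives upper bounds. Section 3 builds instances in which the unused widths of the levels act as counters. Section 4 derives the nearly matching lower bounds on size and on the number of binary variables. Section 5 treats running times and demands. The results on models concern exact models with binary and continuous variables; unbounded integer variables are not covered.

Throughout, the data are positive integers and $h_1\ge\dots\ge h_n$. The sequence $(w_1,\dots,w_n)$ is the *list* of the instance, and the first item of a level *initializes* it. The strip width $W$ is fixed, lists have at most $k$ distinct widths, and constants may depend on $W$ and $k$. The lower bounds involve an exponent $\kappa$, and hold in each of two *settings*:

- **(A)** $k\ge21$, $W\ge128k^2$ and $\kappa=k-20$;
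- **(B)** $W\ge448$, $k=W$ (no restriction on the widths) and $\kappa=W/64-6$.

## 2 Mathematical Models

The model for 2LSP in [14] minimizes $\sum_i h_iy_i$, where $y_i=1$ if item $i$ initializes a level. The heights do not occur in its constraints. We keep only this feature.

A *model* for a list is a system of linear equations and inequalities in binary and continuous variables, among them $y_1,\dots,y_n$, such that for all heights $h_1\ge\dots\ge h_n$ the value

$$\min\ \sum_{i=1}^n h_iy_i \tag{1}$$

is attained and equals the optimum of 2LSP. Its *size* is the number of inequalities. A model may depend on the list in any way, and need not be efficiently computable.

The following upper bounds combine two standard devices: writing a dynamic program as a flow [16], and selecting an alternative by its binary digits [21].

**Theorem 1** *Every list of at most $n$ items has*

*(i) a model of size $O(n^{k+1})$ without binary variables;*

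*(ii) for each integer $L$ with $2\le L\le n$, a model of size $O(nL^k)$ with $O((n/L)\log L)$ binary variables.*

*Moreover, 2LSP can be solved with $O(n^{k+1})$ arithmetic operations.*

**Proof** Scan the items from last to first. Keep a vector $p\in\mathbb Z_+^k$ that counts, by width, the scanned items still waiting for a level. Item $i$ either waits, or initializes a level that also takes waiting items of total width at most $W-w_i$. Since $W$ is fixed, the number of choices is bounded.

This gives a layered network with $O(n^{k+1})$ arcs. Its paths from $p=0$ in the first layer to $p=0$ in the last yield exactly the vectors $y$ of the level packings, so a shortest path solves 2LSP. For (i), send one unit of flow and let $y_i$ be the flow on the arcs in which $i$ initializes a level.

For (ii), cut the scan into at most $\lceil n/L\rceil$ blocks of at most $L$ items. Give block $\tau$ its own network, with states in $\{0,\dots,(W+1)L\}^k$, and send one unit of flow from its first layer to its last. For each binary digit of a state, introduce a binary variable equal to the flow that starts at states in which this digit is 1. Do the same for the states where the flow ends. These $O(\log L)$ variables force a single source $\sigma_\tau$ and a single sink $\sigma'_\tau$, both linear in the variables. Join the blocks through continuous vectors $p_\tau$, the first and last being zero, with

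$$p_\tau\ge\sigma_\tau,\qquad p_{\tau+1}=p_\tau-\sigma_\tau+\sigma'_\tau .$$

Once the binary variables are fixed, each flow is a convex combination of paths. Any choice of one path per block, translated by $p_\tau-\sigma_\tau$, forms a path of the original network.

Conversely, an original path adds at most $L$ waiting items within a block and removes at most $WL$. It is therefore obtained by taking $\sigma_\tau=\min(p_\tau,WL)$ componentwise. $\square$

## 3 Hard Instances

An item of width $W-c>W/2$ is a *room* of *capacity* $c$. All other items are *pieces*. No two rooms can share a level. A *filling* of a list assigns every piece to an earlier room, within the capacities. A list is *balanced* if the total capacity equals the total width of the pieces. In a filling of a balanced list, every room is exactly full.

Some pieces may be *marked*, each of them directly following a room. A filling then defines a 0–1 vector, which tells for each marked piece whether it is assigned to that room. A balanced list *represents* the set $V$ of all such vectors.

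Concatenating $T$ copies of a list that represents $V$ gives a list that represents $V^T$. Indeed, the pieces of the first copy can only use its rooms and must fill them, and the same then holds for each later copy.

We encode *systems* of equations with integer coefficients and right-hand sides, in an ordered set of integer variables $0\le x_j\le u_j$, where $u_j\ge1$. Each right-hand side is assumed to lie between the minimum and the maximum of its left-hand side over these bounds. We use the following terms:

- the *span* of an equation is the smallest interval of indices that contains its variables;
- the *depth* of the system is the largest number of spans containing one index;
- its *weight* is $\sum_j u_j(1+\lambda_j)$, where $\lambda_j$ is the sum of the absolute values of the coefficients of $x_j$.

Call $x_j$ and $u_j-x_j$ *literals*, and rewrite each equation $e$ as

$$F_e(x)=\beta_e, \tag{2}$$

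where $F_e$ is a sum of literals, with repetitions. Variable $x_j$ then has $\lambda_j$ *occurrences*. If $\eta_e$ is the sum of the upper bounds of the occurrences in $F_e$, our assumption says that $0\le\beta_e\le\eta_e$.

Since spans are intervals, the equations of a system of depth at most $d$ can be given *colors* $1,\dots,d$ so that equations of the same color have disjoint spans.

### 3.1 A Construction for Narrow Strips

**Lemma 1** *Consider a system of depth at most $d$ and weight $\omega$, and choose some of its binary variables. If $W\ge64d+80$, there is a list of at most $8\omega$ items that represents the projection of the solution set onto the chosen variables.*

**Proof** Let $U=4d+5$. We use only that $U\ge4d+5$ and $W\ge16U$. Each type of piece has a small and a large version:

| Type | Small | Large |
|---|---|---|
| $X$ | $U$ | $U+1$ |
| $Y$ | $2U$ | $2U+1$ |
| $Z$ | $4U$ | $4U+1$ |
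| $i$, for $i=0,\dots,d$ | $4U+4i+2$ | $4U+4i+4$ |

An *end room* has capacity $5U+1$. It is meant to hold an $X$ and a $Z$, exactly one of them large. An *$i$-room* has capacity $7U+4i+4$. It is meant to be either

- *on*, holding a large $X$, a large $Y$ and a small piece of type $i$; or
- *off*, holding a small $X$, a small $Y$ and a large piece of type $i$.

All capacities are below $8U\le W/2$.

*The list.* Each variable $x_j$, in order, contributes a *chain* of stages $0,1,\dots,2\lambda_j+1$. A stage consists of $u_j$ identical rooms. The first and last stages consist of end rooms.

Suppose that the $l$-th occurrence of $x_j$ lies in an equation of color $i$. If the literal is $x_j$, stage $2l-1$ consists of $i$-rooms and stage $2l$ of $0$-rooms. If it is $u_j-x_j$, the roles are exchanged.

Each stage other than stage 0 is followed by a *link* of $u_j$ large and then $u_j$ small pieces. They have type $X$ after an odd stage and type $Y$ after an even stage. The chain ends with $u_j$ large and $u_j$ small pieces of type $Z$.

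For an equation $e$ of color $i$, insert $\beta_e$ small and $\eta_e-\beta_e$ large pieces of type $i$ after the chain of its last variable. Append $\eta_e-\beta_e$ small and $\beta_e$ large pieces of type 0 to the end of the list.

For each chosen variable, mark the large piece that follows stage 1. The list has $2\omega$ rooms and at most $6\omega$ pieces.

*Balance.* Ignore the order of the list. Give each occurrence its own integer value within its bounds, so that all equations (2) hold. This is possible because $0\le\beta_e\le\eta_e$.

For an occurrence of value $t$, turn on $t$ of its $i$-rooms and $u_j-t$ of its $0$-rooms. Its two stages then use $u_j$ pieces of each version of $X$ and $Y$, whatever $t$ is. Give small $X$'s to the first stage of each chain and large $X$'s to the last. This fills every room and uses exactly the listed pieces, so the list is balanced.

*Contents of the rooms.* Consider a filling. A room holds at most one piece of width at least $4U$. There are as many such pieces as rooms, so each room holds exactly one.

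The remaining space is less than $4U$ in an $i$-room and less than $2U$ in an end room. By the same counting, each $i$-room holds exactly one $Y$, and then each room holds exactly one $X$.

In an $i$-room, the widest piece therefore has width $4U+4i+4-t$, where $t\in\{0,1,2\}$ is the number of large pieces among its $X$ and $Y$. No piece has width $4U+4i+3$, so the room is on or off. In an end room, the widest piece has width $4U$ or $4U+1$. Thus all rooms are filled as intended.

*Fillings and solutions.* We now know how many pieces of each type each room takes. This has the following consequence.

$(\ast)$ If a prefix of the list contains exactly as many pieces of a type as its rooms take, then all later pieces of that type go to later rooms.

The hypothesis of $(\ast)$ holds at the end of every link, for the type of that link. Hence each link goes to the two stages preceding it. Let $x_j$ be the number of large $X$'s in stage 1 of chain $j$. Following the links, every odd stage of the chain has $x_j$ large $X$'s and every even stage has $u_j-x_j$. So, for each occurrence of color $i$, the number of its $i$-rooms that are on equals the value of its literal.

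Equations of color $i$ have disjoint spans. Hence $(\ast)$ also applies to type $i$ after the pieces inserted for each such equation $e$. Counting the small pieces gives $F_e(x)=\beta_e$.

Conversely, given a solution $x$, give $x_j$ large $X$'s to each odd stage of chain $j$ and $u_j-x_j$ to each even stage, and complete the rooms as intended. Every group of pieces then goes to rooms that precede it. In both directions, the marked piece of $x_j$ is in stage 1 exactly when $x_j=1$. $\square$

### 3.2 A Construction with Few Widths

Lemma 1 spends three distinct widths on each color. We now reduce this to one. With a single width, the order of the list enforces only inequalities. We recover the equations by adding one equation for the sum of all slacks. This is the controlling-counter idea that Czerwiński and Orlikowski [5] used for vector addition systems.

**Lemma 2** *Consider a system of $\rho\ge1$ equations in binary variables, of depth at most $c$ and weight $\omega$, and choose some of its variables. If $W\ge128(c+2)^2$, there is a list of $O(c\rho\omega)$ items, with at most $c+16$ distinct widths, that represents the projection of the solution set onto the chosen variables.*

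**Proof** Color the equations with $1,\dots,c$. Write $f\preceq e$ if $f=e$, or if $f$ has the color of $e$ and an earlier span. Put

$$\Pi_e(x)=\sum_{f\preceq e}\bigl(F_f(x)-\beta_f\bigr).$$

Add the equation $\sum_e\Pi_e(x)=0$, written in the form (2) without cancelling literals, and give it the new color $K=c+1$. Every solution of the original system satisfies it. Conversely, together with the inequalities $\Pi_e(x)\ge0$, it forces all $\Pi_e(x)$ to vanish, and hence implies the original equations.

Use the rooms and pieces of Lemma 1 with $d=1$ and $U=8K+1$. Let $M=K(4U+8)+1$. Add *memory rooms* of capacity $2M-1$ and, for $a=0,\dots,K$, *memory pieces of value $a$*, of width $M+2a$. The strip is wide enough, since $4M=128K^2+48K+4\le W$. There are four widths of rooms and $10+(K+1)$ widths of pieces, hence $c+16$ in all.

*The list.* Build the chains and mark pieces as before, with one change. An occurrence of a literal $\xi$ in an equation of color $a$ is replaced by $a$ consecutive occurrences of $1-\xi$, all using $1$-rooms and $0$-rooms. After the $Y$-link of the last of these, insert a memory room, followed by $a$ small and $K$ large pieces of type 1.

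The pieces for an equation $e$ of color $a$ are now as follows. After the chain of its last variable, insert $\beta_e$ memory pieces of value $a$ and $\eta_e-\beta_e$ of value 0. At the end of the list, append $a\beta_e$ small and $a(\eta_e-\beta_e)$ large pieces of type 0.

The enlarged system has at most $(\rho+1)\omega$ occurrences, so there are $O(c\rho\omega)$ items.

The rooms of an occurrence $\xi$ of color $a$ are meant to be filled as follows:

| $\xi$ | Its $1$-rooms | Its $0$-rooms | Its memory room |
|---|---|---|---|
| 0 | on | off | $K$ large pieces of type 1, and a memory piece of value 0 |
| 1 | off | on | $a$ small and $K-a$ large pieces of type 1, and a memory piece of value $a$ |

In both cases the memory room is exactly full. Giving independent values to the occurrences, as in Lemma 1, shows that the list is balanced. Giving them the values of a solution produces a filling.

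*Fillings give solutions.* Consider any filling. Since $M>8U$, memory pieces fit only in memory rooms, and at most one fits in each. By counting, each memory room holds exactly one.

The remaining space in a memory room is at most $M-1<(4K+1)U$. It therefore holds at most $K$ further pieces of width at least $4U$, while any other room holds at most one. The number of these pieces forces equality everywhere. Less than $U$ is then left in a memory room, so it holds nothing else.

The argument of Lemma 1 now shows that all other rooms are filled as intended, and that the links define values $x_j$. These rooms use all the pieces of types $Z$ and 0. Hence each memory room holds $K$ pieces of type 1.

Apply $(\ast)$ after each group of pieces of type 1. For an occurrence $\xi$ of color $a$, the $1$-rooms take $a(1-\xi)$ of the $a$ small pieces in the group. The memory room takes the other $a\xi$, so its memory piece has value $a\xi$.

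Let $e$ have color $a\le c$, and consider the prefix ending with the memory pieces of $e$. It contains $\sum_{f\preceq e}\beta_f$ pieces of value $a$, and exactly $\sum_{f\preceq e}F_f(x)$ of its rooms hold a piece of this value. Hence $\Pi_e(x)\ge0$. Counting the pieces of value $K$ in the whole list gives the added equation. Thus $x$ is a solution. $\square$

### 3.3 Encoding Boolean Constraints

A *test* consists of between 1 and $r$ Boolean variables and a nonempty set of accepted tuples of values. Given a family of tests, the *record* of an assignment that passes all of them is a 0–1 vector. It has one coordinate for each test and each tuple accepted by that test, equal to 1 if the assignment produces that tuple.

The next proof stores groups of bits in a few large counters, a device familiar from parameterized lower bounds [2, 7].

**Lemma 3** *In each setting there is an integer $g\ge\kappa+1/2$ with the following property. For every fixed $r$, the set of records of any $R\ge1$ tests on $N$ variables is represented by a list of $O(R^22^{N/g})$ items with at most $k$ distinct widths. The list can be written in time $2^{N/g}$ times a polynomial in $N$ and $R$.*

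**Proof** Take $g=k-19$ in setting (A) and $g=\lfloor(W-272)/64\rfloor$ in setting (B). Split the variables into $g$ groups of size at most $\lceil N/g\rceil$.

We build a system in binary variables. For each test in turn, introduce a fresh copy of every group that meets the test, one group after another. Then introduce one *selector* for each accepted tuple. Reading strings of bits as binary numbers, impose that:

1. consecutive copies of the same group have equal values;
2. the selectors of each test sum to 1;
3. the selectors of each test, weighted by the values of their tuples, sum to the value of the tuple formed by the fresh copies of the tested variables.

The projections of the solutions onto the selectors are exactly the records. There are $O(R)$ equations, and the weight is $O(R\,2^{N/g})$.

An index lies in at most one span of the first kind per group, except that it may lie in two for the group to which it belongs. It lies in at most two other spans. The depth is therefore at most $g+3$. Apply Lemma 2 in setting (A) and Lemma 1 in setting (B). Both constructions are explicit, which gives the time bound. $\square$

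## 4 Lower Bounds for Models

A model only has to give correct optimal values, and only for sorted heights. We first show that it must nevertheless describe the represented set. Say that a polyhedron has *complexity at most $S$* if it is an affine image of a polyhedron defined by equations and at most $S$ inequalities.

**Lemma 4** *Let a list $\Lambda$ represent a nonempty set $V$, all of whose vectors have the same number $q$ of ones. Obtain $\Lambda'$ by exchanging each marked piece with the room before it. If $\Lambda'$ has a model of size at most $S$ with $b$ binary variables, then $V$ is covered by at most $2^b$ polyhedra of complexity at most $S$, each contained in $\operatorname{conv}V$.*

**Proof** Let $\nu_t$ be the number of rooms among the first $t$ items of $\Lambda'$. Put

$$v_t=y_1+\dots+y_t-\nu_t,\qquad \delta_t=h_t-h_{t+1},$$

with $h_{n+1}=0$. The objective (1) equals $\delta\cdot v+\delta\cdot\nu$.

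For a level packing, $v_t$ counts the levels that contain one of the first $t$ items but no room among them. Let $E\subset\mathbb Z_+^n$ be the finite set of vectors $v$ of level packings, and let $J$ be the set of positions of the marked pieces in $\Lambda'$.

For $t\notin J$, the first $t$ items of the two lists are the same. This includes every position $t$ at which $\Lambda$ has a piece. Hence $v$ vanishes outside $J$ if and only if every level begins with a room in the order of $\Lambda$, that is, if and only if the packing is a filling of $\Lambda$.

In that case, for $t\in J$, we have $v_t=1$ if the marked piece is assigned to the room with which it was exchanged, and $v_t=0$ otherwise. Identifying vectors indexed by $J$ with their extensions by zeros, the members of $E$ that vanish outside $J$ are thus exactly those of $V$.

For each positive integer vector $\delta$, the minimum of $\delta\cdot v$ over the model equals its minimum over $E$. By scaling and continuity, every feasible point of the model satisfies $\delta\cdot v\ge\min_{v'\in E}\delta\cdot v'$ for all real $\delta\ge0$. By separation,

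$$v\in\operatorname{conv}E+\mathbb R_+^n. \tag{3}$$

Add to the model the equations

$$v_t=0\quad(t\notin J),\qquad \sum_{t\in J}v_t=q. \tag{4}$$

By (3), a remaining point satisfies $v\ge v'$ for some $v'\in\operatorname{conv}E$. Then $v'$ vanishes outside $J$, so $v'\in\operatorname{conv}V$. Both vectors have sum $q$, hence $v=v'\in\operatorname{conv}V$.

Next take $x\in V$. Set $\delta_t=1$ on the support of $x$ and $\delta_t=n+1$ elsewhere. Any other member of $E$ has a positive entry outside this support, since no vector of $V$ lies below another. So $x$ is the unique minimizer of $\delta\cdot v$ over the set in (3). An optimal point of the model therefore has $v=x$, and it satisfies (4).

Fixing the binary variables in all $2^b$ ways and mapping to $v$ gives the required polyhedra. $\square$

For $m,D\ge2$, write $[m]=\{1,\dots,m\}$. Associate with $s\in[m]^D$ the vector whose coordinate $(i,j,\alpha,\alpha')$, for $i<j$, indicates whether $s_i=\alpha$ and $s_j=\alpha'$. Let $V_{m,D}$ be the set of these $m^D$ vectors.

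The next lemma adapts to larger alphabets the inductive argument of Kaibel and Weltge [11], which builds on [6, 22].

**Lemma 5** *A polyhedron $Q\subseteq\operatorname{conv}V_{m,D}$ of complexity at most $S$ contains at most $(S+1)2^D$ vectors of $V_{m,D}$.*

**Proof** For $s\in[m]^D$ and a sequence $B=(B_1,\dots,B_D)$ of subsets of $[m]$, let $\chi(s,B)$ be the number of indices $i$ with $s_i\in B_i$. Call a set $\Phi$ of pairs $(s,B)$ *safe* if all its pairs have $\chi=0$, and $\chi(s,B')\ne1$ whenever $(s,B),(s',B')\in\Phi$.

We first show by induction on $D$ that a safe set has at most $2^{mD}$ members. The case $D=0$ is trivial.

Split each pair into its *head* $(s_1,B_1)$ and its *tail*. For $\Gamma\subseteq[m]$, let $\Phi_\Gamma$ be the set of tails that occur in $\Phi$ with a head satisfying $s_1\notin\Gamma$ and $B_1\subseteq\Gamma$. Two such heads contribute nothing to $\chi$, so $\Phi_\Gamma$ is safe.

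Fix a tail that occurs in $\Phi$. Let $A$ and $\mathcal B$ be the sets of first and second components of its heads, so that it has at most $|A||\mathcal B|$ heads. By safety, every member of $\mathcal B$ is disjoint from $A$.

For each $B_1\in\mathcal B$, choose a head $(s_1,B_1)$ of this tail. The tail lies in $\Phi_\Gamma$ for every $\Gamma=B_1\cup A'$ with $A'\subseteq A\setminus\{s_1\}$. These are $2^{|A|-1}|\mathcal B|\ge|A||\mathcal B|$ distinct sets $\Gamma$. Summing over the tails,

$$|\Phi|\le\sum_\Gamma|\Phi_\Gamma|\le2^m\,2^{m(D-1)},$$

which completes the induction.

Now let $\Sigma$ be the set of those $s$ whose vectors lie in $Q$, and assume that it is nonempty. Write $Q$ as the image of a polyhedron $P$ with $S$ inequalities. For each $s\in\Sigma$, choose a preimage of its vector in $P$. Let $\sigma_1(s),\dots,\sigma_S(s)$ be its slacks, and put $\sigma_0(s)=1$.

For fixed $B$, the quantity $(\chi(s,B)-1)^2$ is an affine function of the vector of $s$. This function is nonnegative on $V_{m,D}$, hence on $Q$. By Farkas' lemma there are multipliers $\gamma_l(B)\ge0$ such that

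$$(\chi(s,B)-1)^2=\sum_{l=0}^S\gamma_l(B)\,\sigma_l(s)\qquad(s\in\Sigma).$$

For each $l$, the pairs with $s\in\Sigma$, $\chi(s,B)=0$ and $\gamma_l(B)\sigma_l(s)>0$ therefore form a safe set. These $S+1$ sets cover all $|\Sigma|\,2^{(m-1)D}$ pairs with $s\in\Sigma$ and $\chi(s,B)=0$. Hence $|\Sigma|\le(S+1)2^D$. $\square$

We can now prove the main result.

**Theorem 2** *In each of the settings (A) and (B) there is a constant $C$ with the following property. For all positive integers $n$ and $S$, there is a list of at most $n$ items, with at most $k$ distinct widths, for which every model of size at most $S$ has at least*

$$\left\lfloor\frac{n}{C\,S^{1/\kappa}}\right\rfloor \tag{5}$$

*binary variables.*

**Proof** Take $g$ from Lemma 3, and put $\mu=4g$ and $m=2^\mu$. Let $D\ge2$ be the least integer with

$$(m/2)^D\ge2(S+1). \tag{6}$$

Encode each $s_i\in[m]$ by $\mu$ bits. For each pair $i<j$, take the test on the $2\mu$ bits of $s_i$ and $s_j$ that accepts every tuple. The set of records is $V_{m,D}$, so by Lemma 3 it is represented by a list of $O(D^42^{\mu D/g})$ items.

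By the choice of $D$, we have $D=O(\log 2S)$ and $2^{(\mu-1)D}=O(S)$. Moreover,

$$\frac{g(\mu-1)}{\mu}=g-\frac14\ge\kappa+\frac14 .$$

The list therefore has $O\bigl(S^{1/(\kappa+1/4)}\log^4 2S\bigr)$ items, which is at most $CS^{1/\kappa}$ for a suitable constant $C$.

Let $T$ be the value (5). We may assume that $T\ge1$. Concatenate $T$ copies of the list. The result has at most $n$ items and represents $(V_{m,D})^T$, whose vectors all have $T\binom D2$ ones. Exchange the marked pieces as in Lemma 4.

If the resulting list has a model of size at most $S$ with $b$ binary variables, Lemma 4 covers $(V_{m,D})^T$ by $2^b$ polyhedra. The projection of any one of them onto any of the $T$ factors lies in $\operatorname{conv}V_{m,D}$ and has complexity at most $S$. By Lemma 5 and (6), this projection contains at most $m^D/2$ vectors of $V_{m,D}$. So each polyhedron contains at most $(m^D/2)^T$ of the $m^{DT}$ vectors to be covered, and $b\ge T$. $\square$

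Call the LP relaxation of a model *exact* if its value, rounded up, equals the optimum for all heights $h_1\ge\dots\ge h_n$. Scaling the heights shows that the rounding is then unnecessary, so the relaxation is itself a model.

**Corollary 1** *In the worst case over lists of at most $n$ items, the smallest exact LP relaxation has size $\Omega(n^{k-20})$ and $O(n^{k+1})$ in setting (A), and size $\Omega(n^{W/64-6})$ and $O(n^{W+1})$ in setting (B).*

**Proof** For $n\ge C$ and $S=\lfloor(n/C)^\kappa\rfloor$, the value (5) is at least 1. The upper bounds are Theorem 1(i). $\square$

**Corollary 2** *In either setting, fix $s$ with $1<s<\kappa$. In the worst case over lists of at most $n$ items, the least number of binary variables in a model of size at most $n^s$ is $\Omega(n^{1-s/\kappa})$ and $O(n^{1-(s-1)/k}\log n)$.*

**Proof** Use Theorem 2 with $S=\lfloor n^s\rfloor$, and Theorem 1(ii) with $L$ a sufficiently small constant multiple of $n^{(s-1)/k}$. $\square$

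In setting (A), the two exponents in Corollary 2 differ by at most $21/k$. Also, for every $s$ and every $\varepsilon>0$, there is a constant strip width for which models of size $n^s$ need $\Omega(n^{1-\varepsilon})$ binary variables.

## 5 Computational Complexity

Give a list non-increasing heights, with no room as high as any piece that precedes it. Let $H_0$ be the total height of the rooms. Since the rooms lie in different levels, the optimum of 2LSP is at least $H_0$. Equality holds exactly when every level is initialized by a room. Hence

$$\text{the optimum equals }H_0\iff\text{the list has a filling.} \tag{7}$$

We use two hypotheses that go back to Impagliazzo and Paturi [10]. The Exponential Time Hypothesis (ETH) states that, for some $\theta>0$, 3-SAT on $N$ variables cannot be solved in time $O(2^{\theta N})$. Its strong form (SETH) states that, for every $\varepsilon>0$, there is an $r$ such that $r$-SAT cannot be solved in time $O(2^{(1-\varepsilon)N})$.

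**Theorem 3** *Consider 2LSP in setting (A) or (B), with heights $n,n-1,\dots,1$. Under SETH, it cannot be solved in time $O(n^\kappa)$. Under ETH with constant $\theta$, it cannot be solved in time $O(n^{\theta\kappa})$, provided that $\theta\kappa\ge1$.*

**Proof** Regard the $O(N^r)$ distinct clauses of an $r$-SAT formula as tests. Lemma 3 gives a list of $n\le2^{N/g}N^{O(1)}$ items that has a filling if and only if the formula is satisfiable.

By (7), an algorithm with running time $O(n^\alpha)$, where $\alpha\ge1$, decides satisfiability in time $2^{\alpha N/g}N^{O(1)}$. The ratio $\kappa/g$ is less than 1 and does not depend on $r$. Taking $\alpha=\kappa$ contradicts SETH, and taking $\alpha=\theta\kappa$ with $r=3$ contradicts ETH. $\square$

In particular, under ETH there is no algorithm with running time $f(W)\,n^{O(1)}$, whatever the function $f$. The reduction also limits improvements of the ratio $1/4$ obtained in [14] for 2LBP.

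**Corollary 3** *Assume SETH. In setting (A) or (B), with $H$ part of the input, no lower bound for 2LBP that is computable in time $O(n^\kappa)$ has absolute worst-case ratio greater than $1/2$.*

**Proof** In the instances of Theorem 3, set $H=H_0$. Every item fits in a bin, since the first item is a room. By (7), one bin suffices exactly when the formula is satisfiable. A lower bound with ratio greater than $1/2$ is at most 1 in this case, and exceeds 1 otherwise. $\square$

Finally, consider the cutting stock version of 2LSP. Its input consists of item types, each with a width, a height and a demand written in binary.

**Theorem 4** *For every fixed $W\ge272$, the cutting stock version of 2LSP is NP-hard.*

**Proof** Take a SUBSET SUM instance with positive integers $a_1,\dots,a_p<2^\ell$ and target $t$, where $0<t\le\sum_ia_i$. Write $a_i=\sum_{j<\ell}a_{ij}2^j$ in binary. Introduce integer variables $0\le x_{ij}\le2^j$, for $0\le j<\ell$, in lexicographic order, and the equations

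$$x_{i,j+1}=2x_{ij}\quad(0\le j<\ell-1),\qquad\sum_{i,j}a_{ij}x_{ij}=t .$$

The first equations force $x_{ij}=2^jx_{i0}$ with $x_{i0}\in\{0,1\}$. So the system is solvable exactly when the SUBSET SUM instance is. Its depth is at most 3, so Lemma 1 applies for $W\ge272$.

Each variable has at most four occurrences. The list therefore consists of $O(p\ell)$ runs of items of equal width, and the lengths of the runs can be computed in binary in polynomial time. Make each nonempty run an item type, with its length as demand, and give successive runs strictly decreasing heights. The claim follows from (7). $\square$

Without trimming, the same problem is polynomially solvable for every fixed $W$, as recalled in Section 1.
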